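\documentclass{amsart}
\usepackage{amssymb,amsmath,cmll}

\renewcommand{\phi}{\varphi}
\newcommand{\lto}{\multimap}
\newcommand{\n}{{\sim}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\biat}{\mathsf{E}}
\newcommand{\bel}{\mathsf{B}}
\newcommand{\ob}{\mathsf{O}}
\newcommand{\per}{\mathsf{P}}
\newcommand{\LL}{\mathsf{LL}}
\newcommand{\NLL}{\mathsf{NLL}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\KR}{\mathsf{KR}}
\newcommand{\ACL}{\mathsf{ACL}}
\newcommand{\BCL}{\mathsf{BCL}}
\newcommand{\OCL}{\mathsf{OCL}}
\newcommand{\UCL}{\mathsf{UCL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Majoritarian corporate attitudes beyond the additive fragment}
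\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Porello proved that the majority rule is consistent with respect to the additive fragments of three modal linear logics of actions, beliefs, and obligations. We keep his additive translation of the judgments and let the group reason with all the connectives. Suppose that the individuals use a normal modal logic, or a classical modal logic whose modalities are closed under conjunction and exclude absurdity. On agendas without truth constants, the majority outcome is then consistent in a modal extension of the full relevant logic $\RR$, with a single corporate agent who obeys both the additive and the multiplicative combination axiom. We then require the additives to obey every law of the individuals' logic. If that logic is normal, majority voting among an odd number $n\geq 3$ of individuals is consistent on all agendas if and only if the logic has at most four non-equivalent variable-free formulas. Under the same requirement, majority voting is consistent for Porello's logics of actions and of beliefs, but not for his logic of obligations.
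\end{abstract}

\maketitle

\section{Introduction}

Courts and committees are said to believe, to act, and to be under obligations. When such attitudes are obtained by voting, they are \emph{aggregate} attitudes in the terminology of List \cite{List}. When they are ascribed to the group as one agent, they are \emph{corporate} attitudes. The majority rule seems unable to provide attitudes of both kinds at once, because its outcomes may be classically inconsistent \cite{KS,LP}. The difficulty persists on agendas made only of modal judgments, as Nagai and Ono have recently shown \cite{NO}.

Porello \cite{Por} proposed to keep the majority rule and to assess its outcome in a substructural logic. The individuals reason classically, and the accepted formulas are translated by means of the additive connectives of linear logic. His main theorem states that the result is consistent and complete with respect to the \emph{additive fragments} of three modal logics, for actions, beliefs, and obligations. These fragments have no \emph{modus ponens} and no multiplicative combination of attitudes. The proof rests on the fact that their sequents contain at most two formulas. The passage to the full logics and to their fusion is asserted in \cite{Por} without a detailed proof. Contraction and corporate agents are left there for future work, with the warning that a corporate agent would have to give up the additive combination of attitudes.

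We ask how much logic the group can be given before the inconsistency returns. Since a bound on the length of sequents is no longer available, our method is to construct algebraic models. The contribution consists of three results.

Firstly, let the individuals reason in a modal logic $\Lambda$ that is either normal or contains $\Box p\wedge\Box q\to\Box(p\wedge q)$ and $\neg\Box\bot$ for each of its modalities. The number of modalities and the further axioms are arbitrary, provided that $\Lambda$ is consistent and allows the replacement of equivalents. We define a logic $\RR(\Lambda)$ for a corporate agent. It contains the relevant logic $\RR$, both combination axioms, and every $\Lambda$-valid one-premise inference between formulas without truth constants. On agendas without truth constants, the majority rule is consistent, complete, and deductively closed with respect to $\RR(\Lambda)$ (Theorem~\ref{thm:main}). This implies the theorem of \cite{Por}, its extension to the full logics, and its extension to their fusion (Corollary~\ref{cor:por}). It also shows that a corporate agent can keep the additive combination axiom.

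Secondly, we pass to a stronger logic $\KR(\Lambda)$, in which the additives obey all the laws of $\Lambda$. For every normal $\Lambda$, we determine which rules given by a family of winning coalitions are consistent on all agendas (Theorem~\ref{thm:rules}). The answer depends only on the number of variable-free formulas of $\Lambda$ up to equivalence. The majority rule is consistent exactly when this number is at most four.

Thirdly, we settle the case of the majority rule in $\KR(\Lambda)$ for the non-normal logics of \cite{Por}. It is consistent for actions and for beliefs, and inconsistent for obligations and for the fusion (Theorem~\ref{thm:three}).

The closest work besides \cite{Por} is Porello's treatment of the propositional additive fragments of linear and relevant logics \cite{Por13,Por17}. He also shows that majority voting on multiplicative formulas can be inconsistent. Here the multiplicatives occur in the reasoning of the group, while the votes concern classical formulas. Modalities over relevant and linear logics are studied in \cite{Fuh,PT}. The idea of keeping classical inferences from one premise while refusing to conjoin separate premises goes back to Ja\'skowski \cite{Jas}. The link between intersections of winning coalitions and the size of inconsistent sets is familiar from \cite{Nak,NP,DL}. What we add is the identification of the inconsistent sets in the full modal logics.

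Section~2 presents the paradox for a corporate agent. Sections~3 and~4 fix the aggregation model and the propositional logics, and Section~5 defines the modal logics. Section~6 contains the possibility result, and Section~7 treats classical additives. Section~8 lists what remains open. The models are constructed in the Appendices.

\section{The doctrinal paradox for a corporate agent}\label{sec:doc}

Read $\bel p$ as ``it is believed that $p$'', and let three judges vote as follows.
\begin{center}
\begin{tabular}{cccc}
 & $\bel p$ & $\bel q$ & $\bel(p\wedge q)$\\ \hline
1 & yes & yes & yes\\
2 & yes & no & no\\
3 & no & yes & no\\ \hline
maj. & yes & yes & no
\end{tabular}
\end{center}
Each judge respects the principle $\bel p\wedge\bel q\to\bel(p\wedge q)$, and the court violates it. In \cite{Por}, each collective attitude carries as an index the coalition that supports it. A corporate agent has no such indices, since all its attitudes have the same bearer.

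Substructural logics have a multiplicative conjunction $\otimes$ and an additive conjunction $\with$. Separate premises are combined by $\otimes$, whereas the conjunction inside a voted formula is read as $\with$. The combination principle thus has four readings, according to the conjunction chosen on each side. We shall see that the court can accept exactly three of them.

\section{A model of judgment aggregation}

\emph{Classical formulas} $\alpha,\beta,\dots$ are built from atoms and the constants $\top,\bot$ by means of $\neg,\wedge,\vee$ and a set of unary modalities. We use $\Box$ for any of these modalities, $\Diamond$ for $\neg\Box\neg$, and $\alpha\to\beta$ for $\neg\alpha\vee\beta$. A formula is \emph{constant-free} if it contains neither $\top$ nor $\bot$. It is \emph{closed}, or variable-free, if it contains no atoms.

\begin{definition}
An \emph{individual logic} is a consistent set $\Lambda$ of classical formulas that contains the tautologies and all formulas $\Box p\wedge\Box q\to\Box(p\wedge q)$, and is closed under modus ponens, substitution, and the rule from $\alpha\leftrightarrow\beta$ to $\Box\alpha\leftrightarrow\Box\beta$. A modality is \emph{monotone} if $\Box(p\wedge q)\to\Box p\in\Lambda$. We call $\Lambda$ an \emph{attitude logic} if $\neg\Box\bot\in\Lambda$ for every $\Box$. We call it \emph{normal} if every $\Box$ is monotone and satisfies $\Box\top\in\Lambda$.
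\end{definition}

The logics used by a single individual in \cite{Por} are attitude logics. The logic $\OCL$ of obligations is the least attitude logic with one modality $\ob$. The logic $\BCL$ of beliefs is the least one with a monotone modality $\bel$ and the axiom $\bel p\to\bel\bel p$. The logic $\ACL$ of actions is the least one with a modality $\biat$ and the axioms $\biat p\to p$ and $\neg\biat\top$. Their fusion is $\UCL$. The individuals read the permission $\per$ as $\neg\ob\neg$.

A set $X$ of classical formulas is \emph{pairwise consistent} if $\alpha\wedge\beta$ is $\Lambda$-consistent for all $\alpha,\beta\in X$, including $\alpha=\beta$.

Let $N=\{1,\dots,n\}$ be the set of individuals. An \emph{agenda} $\Phi$ is a finite set of classical formulas, neither provable nor refutable in $\Lambda$, that is closed under complements. A \emph{judgment set} is a $\Lambda$-consistent subset of $\Phi$ that is \emph{complete}, that is, it contains one member of each complementary pair. A \emph{profile} is a tuple $\bJ=(J_1,\dots,J_n)$ of judgment sets. A \emph{voting rule} $F$ is given by a non-empty, upward closed family of non-empty subsets of $N$, the \emph{winning coalitions}:
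\[F(\bJ)=\{\alpha\in\Phi\mid \{i\mid\alpha\in J_i\}\text{ is winning}\}.\]
For the rule with \emph{quota} $q$, where $1\leq q\leq n$, the winning coalitions are those with at least $q$ members. The \emph{majority rule} $M$ has quota $(n+1)/2$. Whenever we speak of $M$, we assume that $n$ is odd and $n\geq3$.

\section{Background on substructural logics}

The collective language is that of \cite{Por}, without coalition indices:
\[\phi::=p\mid\one\mid\top\mid\bot\mid\n\phi\mid\phi\otimes\phi\mid\phi\lto\phi\mid\phi\with\phi\mid\phi\oplus\phi\mid\Box\phi.\]
We put $\ff=\n\one$. The \emph{additive translation} $\alpha'$ of a classical formula replaces $\neg,\wedge,\vee$ by $\n,\with,\oplus$ and leaves the other symbols unchanged. We write $X'=\{\alpha'\mid\alpha\in X\}$. In \cite{Por}, the translation is defined on constant-free formulas.

\begin{definition}
An \emph{involutive algebra} is a bounded lattice with an order-reversing involution $\n$ and a commutative monoid operation $\cdot$ with unit $e$, such that, for $f=\n e$,
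\begin{equation}\label{eq:inv}
x\cdot y\leq f\quad\text{iff}\quad x\leq\n y.
\end{equation}
It is a \emph{De Morgan monoid} if the lattice is distributive and $x\leq x\cdot x$ for all $x$.
\end{definition}

A valuation $v$ interprets $\with,\oplus,\top,\bot$ by the lattice operations and bounds, $\n$ by the involution, $\otimes$ by $\cdot$, $\one$ by $e$, and $\lto$ by $\n(x\cdot\n y)$. By (\ref{eq:inv}), the last operation is the residual of $\cdot$, so $\cdot$ distributes over joins and $x\cdot\bot=\bot$. Modalities are interpreted by further unary operations. A formula $\phi$ is \emph{true} under $v$ if $e\leq v(\phi)$. Thus $\phi\lto\psi$ is true iff $v(\phi)\leq v(\psi)$.

\subsection{Hilbert systems}

The axioms of $\LL$ are the substitution instances of the modality-free formulas that are true under all valuations in all involutive algebras. The axioms of $\RR$ are defined in the same way from De Morgan monoids. These are multiplicative additive linear logic and the relevant logic $\RR$ with constants; the latter adds contraction and distribution to the former \cite{Avr,MRW}. As in \cite{Por}, deductions use multisets of premises. They start from $\phi\vdash\phi$, and from $\vdash\psi$ for axioms $\psi$, and proceed by the rules
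\[\frac{\Gamma\vdash\phi\qquad\Delta\vdash\phi\lto\psi}{\Gamma,\Delta\vdash\psi}\qquad\qquad
\frac{\Gamma\vdash\phi\qquad\Gamma\vdash\psi}{\Gamma\vdash\phi\with\psi}.\]
Within a given system, we write $\phi\leq\psi$ for $\vdash\phi\lto\psi$, and $\phi\equiv\psi$ if $\phi\leq\psi\leq\phi$. Note that $\phi_1\otimes\dots\otimes\phi_m\leq\psi$ yields $\phi_1,\dots,\phi_m\vdash\psi$.

\begin{definition}
Let $L$ be a system that extends $\LL$. A set $Y$ of formulas is \emph{$L$-consistent} if there is no finite multiset $\Gamma$ of members of $Y$ with $\Gamma\vdash\ff$ in $L$. A voting rule $F$ is \emph{$L$-consistent on} $\Phi$ if $F(\bJ)'$ is $L$-consistent for every profile $\bJ$ on $\Phi$.
\end{definition}

Accepted formulas serve as premises, and each may be used any number of times or omitted; compare the robust consistency of \cite{Por17}. Since $\bot\leq\ff$, a consistent set does not derive $\bot$ either. Moreover, $\phi,\n\phi\vdash\ff$, so the test always detects an explicit contradiction. This is our reason for preferring an involutive negation to the strong negation of \cite{Por}, whose semantics lets an atom be both verified and falsified. We return to strong negation in Corollary~\ref{cor:por}.

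\section{Modal logics for corporate attitudes}

\begin{definition}
Let $\Lambda$ be an individual logic. The system $\RR(\Lambda)$ extends $\RR$ by the principles of Table~\ref{tab}, for each modality that meets the stated condition, and by the axioms
\[(\Lambda)\qquad \alpha'\lto\beta',\quad\text{for all constant-free $\alpha,\beta$ with }\alpha\to\beta\in\Lambda.\]
The system $\KR(\Lambda)$ extends $\RR(\Lambda)$ by all substitution instances, in the collective language, of the formulas $\alpha'\lto\beta'$ with $\alpha\to\beta\in\Lambda$, constants being allowed.
\end{definition}

\begin{table}[ht]
\begin{tabular}{lll}
 & Principle & Condition\\ \hline
(re) & from $\phi\equiv\psi$ infer $\vdash\Box\phi\lto\Box\psi$ & none\\
(C$\with$) & $\Box\phi\with\Box\psi\lto\Box(\phi\with\psi)$ & none\\
(C$\otimes$) & $\Box\phi\otimes\Box\psi\lto\Box(\phi\otimes\psi)$ & none\\
(P) & $\n\Box\bot$ & $\neg\Box\bot\in\Lambda$\\
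(D) & $\Box\phi\lto\n\Box\n\phi$ & $\neg\Box\bot\in\Lambda$\\
(T) & $\Box\phi\lto\phi$ & $\Box p\to p\in\Lambda$\\
(Mon) & $\Box(\phi\with\psi)\lto\Box\phi$ & $\Box$ monotone\\
(4) & $\Box\phi\lto\Box\Box\phi$ & $\Box$ monotone, $\Box p\to\Box\Box p\in\Lambda$\\
(nec) & from $\vdash\phi$ infer $\vdash\Box\phi$ & $\Box$ monotone, $\Box\top\in\Lambda$\\
($\n$nec) & from $\vdash\phi$ infer $\vdash\n\Box\phi$ & $\neg\Box\top\in\Lambda$\\ \hline
\end{tabular}
\medskip
\caption{Modal principles of $\RR(\Lambda)$. Here $\phi$ and $\psi$ range over the whole collective language.}\label{tab}
\end{table}

For a monotone modality, (re), (Mon), and (C$\otimes$) yield the distribution principle $\Box(\phi\lto\psi)\lto(\Box\phi\lto\Box\psi)$. In $\KR(\Lambda)$ the additives are Boolean; for instance, $\phi\with\n\phi\lto\psi$ is an axiom. Its name refers to the propositional logic $\KR$, which is obtained by adding this axiom to $\RR$ \cite[\S65]{ABD}, \cite{Mad}.

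The following fact is proved by an immediate induction on deductions. It concerns one valuation at a time, since the axioms $(\Lambda)$ are not closed under substitution.

\begin{fact}\label{fact:sound}
Let $v$ be a valuation that makes the axioms of one of these systems true. Suppose that $e\leq x$ implies $e\leq\Box x$ whenever \textup{(nec)} is present for $\Box$, and implies $\Box x\leq f$ whenever \textup{($\n$nec)} is present for $\Box$. Then $\phi_1,\dots,\phi_m\vdash\psi$ implies $v(\phi_1)\cdots v(\phi_m)\leq v(\psi)$.
\end{fact}

By a \emph{$\KR(\Lambda)$-algebra} we mean a De Morgan monoid with operators that satisfies (C$\otimes$) and the two conditions of Fact~\ref{fact:sound} on rules, and in which the lattice, with $\n$ and the operators, is a Boolean algebra validating $\Lambda$. Every valuation in such an algebra makes all the axioms of $\KR(\Lambda)$ true, since the other axioms of Table~\ref{tab} then follow from the laws of $\Lambda$.

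\begin{lemma}\label{lem:cl}
If $\alpha_1',\dots,\alpha_m'\vdash\ff$ in $\KR(\Lambda)$, then $\{\alpha_1,\dots,\alpha_m\}$ is $\Lambda$-inconsistent.
\end{lemma}

\begin{proof}
The Lindenbaum algebra of $\Lambda$, with $\cdot$ as meet and $e=\top$, is a $\KR(\Lambda)$-algebra in which $f=\bot$. Apply Fact~\ref{fact:sound} to the valuation that sends each atom to its class.
\end{proof}

\section{A possibility result for the full logics}

Lemma~\ref{lem:cl} disposes of refutations with at most two premises. For longer refutations we use the next lemma, which is proved in Appendix~\ref{app:R}.

\begin{lemma}\label{lem:R}
Let $\Lambda$ be an attitude logic or a normal logic. Let $m\geq3$, and let $\alpha_1,\dots,\alpha_m$ be constant-free and pairwise consistent. Then $\alpha_1',\dots,\alpha_m'\nvdash\ff$ in $\RR(\Lambda)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be an attitude logic or a normal logic.
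\begin{enumerate}
\item For every set $X$ of constant-free formulas, $X'$ is $\RR(\Lambda)$-consistent iff $X$ is pairwise consistent.
\item A voting rule is $\RR(\Lambda)$-consistent on all constant-free agendas iff any two winning coalitions intersect.
\item For every profile $\bJ$ on a constant-free agenda $\Phi$, the majority outcome is complete and $M(\bJ)'$ is $\RR(\Lambda)$-consistent. The outcome is also deductively closed: if $\alpha\in\Phi$ and $\alpha'$ is derivable in $\RR(\Lambda)$ from a multiset of members of $M(\bJ)'$, then $\alpha\in M(\bJ)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $\alpha\wedge\beta$ is inconsistent, then $\alpha'\lto\n\beta'$ is an axiom, so $\alpha',\beta'\vdash\ff$. If $X$ is pairwise consistent, Lemma~\ref{lem:cl} excludes refutations with at most two premises, and Lemma~\ref{lem:R} excludes the others.

(2) If any two winning coalitions intersect, then any two accepted formulas belong to a common $J_i$, and (1) applies. If $C$ and $D$ are disjoint and winning, take the agenda $\{p,\neg p\}$. Let the members of $C$ accept $p$ and the others accept $\neg p$. Both formulas are collectively accepted, and $p,\n p\vdash\ff$.

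(3) Consistency follows from (2), and completeness holds because $n$ is odd. Suppose that $\Gamma\vdash\alpha'$, where $\Gamma$ consists of members of $M(\bJ)'$, and that $\alpha\in\Phi\setminus M(\bJ)$. Then the complement $\beta$ of $\alpha$ is in $M(\bJ)$ and $\Gamma,\beta'\vdash\ff$, contrary to consistency.
\end{proof}

Excluding the constants costs the individuals no expressive power, since they can write $p\vee\neg p$ for $\top$. The restriction is nevertheless needed, as the proof of Theorem~\ref{thm:three} will show.

\subsection{The coalitional logics}

We now deduce the results stated in \cite{Por}. For $\mathsf{X}\in\{\mathsf{A},\mathsf{B},\mathsf{O},\mathsf{U}\}$, the system $\mathsf{XILLs}$ of that paper has a strong negation and modalities $\Box_C$ indexed by coalitions.\footnote{We read Axiom 21 of \cite{Por} as $\n(\phi\lto\psi)\lto\phi\otimes\n\psi$, the converse of Axiom 22, as the semantics given there requires.} Write $\theta[C]$ for the formula $\theta$ with all its modalities indexed by $C$. A formula in the outcome $M_C(\bJ)$ of the indexed majority rule has the form $\theta[C]$, where $C$ is a majority and each $i\in C$ accepts $\theta[\{i\}]$.

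\begin{corollary}\label{cor:por}
Let $\mathsf{X}\in\{\mathsf{A},\mathsf{B},\mathsf{O},\mathsf{U}\}$, and let $\bJ$ be a profile, in the sense of \cite{Por}, on a constant-free agenda of $\mathsf{XCL}$. Then no multiset of members of $M_C(\bJ)'$ derives $\bot$ in the full system $\mathsf{XILLs}$.
\end{corollary}

\begin{proof}
We use the standard separation of verification and falsification for strong negation, cf.\ \cite{Wan}. Define two translations into the language of $\RR(\mathsf{XCL})$:
\[
\begin{array}{c|c|c}
\chi&\chi^+&\chi^-\\ \hline
p&p&\n p\\
\one,\ \top,\ \bot&\one,\ \top,\ \bot&\bot,\ \bot,\ \top\\
\n\phi&\phi^-&\phi^+\\
\phi\otimes\psi&\phi^+\otimes\psi^+&\phi^-\otimes\psi^-\\
\phi\lto\psi&\phi^+\lto\psi^+&\phi^+\otimes\psi^-\\
\phi\with\psi&\phi^+\with\psi^+&\phi^-\oplus\psi^-\\
\phi\oplus\psi&\phi^+\oplus\psi^+&\phi^-\with\psi^-\\
\Box_C\phi\quad(\Box\in\{\biat,\bel,\ob\})&\Box\phi^+&\n\Box\phi^+\\
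\per_C\phi&\n\ob\phi^-\oplus\ob\phi^+&\ob\phi^-
\end{array}
\]
Under $(\cdot)^+$, Axioms 1--15 of \cite{Por} become instances of themselves, and these are axioms of $\LL$. Axioms 16--28 take one of the forms $\chi\lto\chi$, $\bot\lto\chi$, $\chi\lto\top$. Axioms E1--E3, B1--B5, O1--O3 and the modal rules become principles of Table~\ref{tab}. Axiom O5 becomes an identity, and O4 and O6 become introductions of $\oplus$. Hence $\Gamma\vdash\bot$ in $\mathsf{XILLs}$ implies $\Gamma^+\vdash\bot$, and so $\Gamma^+\vdash\ff$, in $\RR(\mathsf{XCL})$.

For an indexed classical formula $\theta$, let $\theta^\circ$ be obtained by erasing the indices and replacing $\per$ by $\neg\ob\neg$. By induction, using (re) and, for $\per$, also (D), we have $(\theta')^+\equiv(\theta^\circ)'$ and $(\theta')^-\equiv\n(\theta^\circ)'$. Each $J_i^\circ$ is $\mathsf{XCL}$-consistent, since indexing a refutation of it by $\{i\}$ would refute $J_i$. Any two majorities intersect, so $M_C(\bJ)^\circ$ is pairwise consistent. Theorem~\ref{thm:main}(1) now excludes $\Gamma^+\vdash\ff$.
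\end{proof}

\subsection{Corporate attitudes in the doctrinal paradox}

The court of Section~\ref{sec:doc} accepts $\bel p$, $\bel q$, and $\n\bel(p\with q)$. By Theorem~\ref{thm:main}, it can consistently use (C$\with$) and (C$\otimes$). It can also use $\bel\phi\with\bel\psi\lto\bel(\phi\otimes\psi)$, which follows from (C$\otimes$) by contraction. The remaining reading, $\bel\phi\otimes\bel\psi\lto\bel(\phi\with\psi)$, refutes its judgments at once.

The argument against additive combination in \cite[\S7.2]{Por} needs this last reading. From the two premises $\bel p$ and $\bel q$ one obtains $\bel p\otimes\bel q$, but not the antecedent $\bel p\with\bel q$ of (C$\with$).

\section{Corporate attitudes with classical additives}

We turn to $\KR(\Lambda)$. From now on, agendas may contain constants.

\subsection{Normal logics}

Let $\Lambda$ be normal. A \emph{type} is a maximal $\Lambda$-consistent set of closed formulas. Let $\kappa(\Lambda)\in\{1,2,\dots,\infty\}$ be the number of types. Up to equivalence in $\Lambda$, there are $2^{\kappa(\Lambda)}$ closed formulas if $\kappa(\Lambda)$ is finite, and infinitely many otherwise.

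Closed formulas matter because they admit weakening. This already happens in the system $\NLL$, which extends $\LL$ only by (re), (C$\otimes$), and the axioms $\top\lto\Box\top$. Note that $\NLL$ is contained in $\KR(\Lambda)$.

\begin{lemma}\label{lem:closed}
For closed classical formulas $c$ and $d$, we have in $\NLL$
\[c'\otimes\top\equiv c',\qquad c'\otimes d'\leq c'\with d',\qquad c'\otimes\n c'\leq\bot.\]
\end{lemma}

\begin{proof}
Since $\one\leq\top$, we always have $\phi\leq\phi\otimes\top$. The converse holds for $\top$ and $\bot$, and is preserved by $\with$ and $\oplus$. Suppose that it holds for $\phi$. Then $\n\phi\otimes\top\otimes\phi\leq\n\phi\otimes\phi\leq\ff$. This gives both $\n\phi\otimes\top\leq\n\phi$ and $\phi\otimes\n\phi\leq\n\top\equiv\bot$. Moreover,
\[\Box\phi\otimes\top\leq\Box\phi\otimes\Box\top\leq\Box(\phi\otimes\top)\equiv\Box\phi.\]
The first and third claims follow by induction. For the second, $c'\otimes d'\leq c'\otimes\top\leq c'$, and likewise for $d'$.
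\end{proof}

For a set $X$ of classical formulas, let $Cl(X)$ be the set of closed formulas $c$ such that $\alpha\to c\in\Lambda$ for some single $\alpha\in X$. Recall that $\Lambda$ is \emph{canonical} if it is valid on its canonical Kripke frame \cite{BRV}. The next lemma is proved in Appendix~\ref{app:KR}.

\begin{lemma}\label{lem:KR}
Let $m\geq3$. Then $\alpha_1',\dots,\alpha_m'\nvdash\ff$ in $\KR(\Lambda)$ in each of the following cases.
\begin{enumerate}
\item $\Lambda$ is normal, $\kappa(\Lambda)$ is finite or $\Lambda$ is canonical, and there is a type $\tau$ such that $\tau\cup\{\alpha_j\}$ is $\Lambda$-consistent for each $j$.
\item $\Lambda$ is $\ACL$ or $\BCL$, and $\alpha_1,\dots,\alpha_m$ are pairwise consistent.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:test}
Let $\Lambda$ be normal, and suppose that $\kappa(\Lambda)$ is finite or that $\Lambda$ is canonical. For every set $X$ of classical formulas, $X'$ is $\KR(\Lambda)$-consistent iff $X$ is pairwise consistent and $Cl(X)$ is $\Lambda$-consistent.
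\end{theorem}

\begin{proof}
Pairwise consistency is necessary as in Theorem~\ref{thm:main}. Suppose that $c_1\wedge\dots\wedge c_r$ is inconsistent, where $c_j$ is a closed consequence of $\alpha_j\in X$. By Lemma~\ref{lem:closed},
\[\alpha_1'\otimes\dots\otimes\alpha_r'\leq c_1'\otimes\dots\otimes c_r'\leq(c_1\wedge\dots\wedge c_r)'\leq\bot,\]
so $X'$ is inconsistent.

Conversely, assume both conditions and extend $Cl(X)$ to a type $\tau$. Every $\alpha\in X$ is consistent with $\tau$. Otherwise $\alpha\to\neg c\in\Lambda$ for some $c\in\tau$, and then $\neg c\in Cl(X)\subseteq\tau$. Now Lemma~\ref{lem:KR}(1) excludes refutations with at least three premises, and Lemma~\ref{lem:cl} excludes the others.
\end{proof}

The classification of the voting rules needs neither finiteness nor canonicity. It is also the same for a whole interval of collective logics.

\begin{theorem}\label{thm:rules}
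Let $\Lambda$ be any normal logic, and let $k=\max(2,\kappa(\Lambda))$. Let $L$ be any system whose derivable sequents include those of $\NLL$ and are among those of $\KR(\Lambda)$. A voting rule is $L$-consistent on all agendas iff every family of at most $k$ winning coalitions has a common member.
\end{theorem}

\begin{proof}
Assume the intersection property, and let $X=F(\bJ)$. If $k=\infty$, some individual $i$ belongs to all the winning coalitions. Then $X\subseteq J_i$, and Lemma~\ref{lem:cl} applies.

Let $k$ be finite. Since $k\geq2$, the set $X$ is pairwise consistent. Suppose that $Cl(X)$ is inconsistent. Then for each type $\tau$ there is a formula $\alpha_\tau\in X$ with a closed consequence $c_\tau\notin\tau$. There are at most $k$ formulas $\alpha_\tau$, so some individual accepts them all. Hence the formulas $c_\tau$ are jointly consistent and belong to a single type $\sigma$. This contradicts $c_\sigma\notin\sigma$. By Theorem~\ref{thm:test}, $X'$ is consistent in $\KR(\Lambda)$, and therefore in $L$.

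Conversely, let $C_1,\dots,C_r$ be winning coalitions with empty intersection, where $2\leq r\leq k$. For $r=2$, use the agenda $\{p,\neg p\}$ as in Theorem~\ref{thm:main}. For $r\geq3$, there are distinct types $\tau_1,\dots,\tau_r$. Choose closed formulas $c_j$ with $c_j\in\tau_l$ iff $j=l$, and put
\[d_j=c_j\wedge\bigwedge_{l\neq j}\neg c_l,\qquad\gamma_j=\bigvee_{l\neq j}d_l.\]
Thus $\gamma_j\in\tau_l$ iff $j\neq l$. Let the agenda consist of the $\gamma_j$ and their negations. For each individual $i$, choose $l$ with $i\notin C_l$ and let $i$ judge according to $\tau_l$. Every member of $C_j$ accepts $\gamma_j$, so all the $\gamma_j$ are collectively accepted.

By distribution of $\otimes$ over $\oplus$, the formula $\gamma_1'\otimes\dots\otimes\gamma_r'$ is equivalent to the disjunction of the products $d_{l_1}'\otimes\dots\otimes d_{l_r}'$ with $l_j\neq j$ for all $j$. In each of these products two different indices $h$ and $l$ occur. By Lemma~\ref{lem:closed}, $d_h'\otimes d_l'\leq c_h'\otimes\n c_h'\leq\bot$. Hence $\gamma_1',\dots,\gamma_r'\vdash\bot$ in $\NLL$.
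\end{proof}

\begin{corollary}\label{cor:maj}
Let $\Lambda$, $k$, and $L$ be as in Theorem~\ref{thm:rules}.
\begin{enumerate}
\item For finite $k$, the quota $q$ is $L$-consistent on all agendas iff $q>n(1-1/k)$. For $k=\infty$, only the quota $n$ is.
\item The majority rule is $L$-consistent on all agendas iff $\Lambda$ has at most four closed formulas up to equivalence.
\item If there is just one modality, the condition in \textup{(2)} holds iff $\Lambda$ contains one of
\[\Box\Diamond\top,\qquad\Box\Box\bot,\qquad\Diamond\top\to(\Diamond\Diamond\top\wedge\Diamond\Box\bot).\]
\end{enumerate}
\end{corollary}

\begin{proof}
(1) For finite $k$, the set $N$ can be covered by $k$ sets of size at most $n-q$ iff $k(n-q)\geq n$. If $q<n$, no individual belongs to all the winning coalitions.

(2) For odd $n\geq3$ we have $n/2<(n+1)/2\leq2n/3$. So by (1) the condition is $\kappa(\Lambda)\leq2$.

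(3) Put $s=\Diamond\top$. In every normal logic, $\Diamond s\vee\Diamond\neg s$ is equivalent to $s$. The three formulas therefore say that $(\Diamond s,\Diamond\neg s)$ is equivalent to $(s,\bot)$, $(\bot,s)$, and $(s,s)$, respectively. In each case $\{\bot,s,\neg s,\top\}$ is closed under all the connectives up to equivalence. Conversely, assume that there are at most four closed formulas. If $s$ or $\neg s$ is in $\Lambda$, then so is $\Box s$. Otherwise the closed formulas are exactly $\bot,s,\neg s,\top$. Each of $\Diamond s$ and $\Diamond\neg s$ is then equivalent to $\bot$ or to $s$, and they are not both equivalent to $\bot$.
\end{proof}

For example, if every modality satisfies $\Diamond\top$, then $\kappa(\Lambda)=1$. Hence the majority rule is $\KR(\Lambda)$-consistent for $\mathsf{KD}$, $\mathsf{KD45}$, $\mathsf{S4}$, $\mathsf{S5}$, their fusions, and all consistent normal extensions of these. It is also consistent for $\mathsf{K45}$ and $\mathsf{KB}$, which contain $\Box\Diamond\top$.

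In $\mathsf{K}$, $\mathsf{K4}$, and $\mathsf{GL}$, the formulas $\Box^{j+1}\bot\wedge\neg\Box^j\bot$ are consistent and mutually exclusive. There a voting rule is consistent on all agendas only if some individual has a veto. Finally, the fusion of two copies of $\mathsf{K45}$ has at least four types, since $\Box_1\bot$ and $\Box_2\bot$ are independent. With classical additives, the consistency of the majority rule is therefore not preserved by fusion.

\subsection{Actions, beliefs, and obligations}

\begin{theorem}\label{thm:three}
The majority rule is $\KR(\Lambda)$-consistent on all agendas for $\Lambda=\ACL$ and for $\Lambda=\BCL$. For $\Lambda=\OCL$ and for $\Lambda=\UCL$, it fails to be $\KR(\Lambda)$-consistent on some constant-free agenda.
\end{theorem}

\begin{proof}
Majority outcomes are pairwise consistent, so the first claim follows from Lemmas~\ref{lem:cl} and~\ref{lem:KR}(2).

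For the second claim, define an operator on the subsets of $\{1,2,3\}$ by
\[\ob\{1,2,3\}=\{2,3\},\quad\ob\{2,3\}=\{1,3\},\quad\ob\{1,3\}=\{1,2\},\quad\ob\{3\}=\{1\},\]
and $\ob X=\emptyset$ otherwise. The inclusion $\ob X\cap\ob Y\subseteq\ob(X\cap Y)$ is trivial except for the pair $\{2,3\}$, $\{1,3\}$, where both sides are $\{1\}$. Since $\ob\emptyset=\emptyset$, we have a model of $\OCL$. It becomes a model of $\UCL$ if $\biat$ and $\bel$ are constantly $\emptyset$.

Put $\nu_1=\ob\top$, $\nu_2=\ob\ob\top$, and $\nu_3=\ob\ob\ob\top$. Then $\nu_j$ is false exactly at the point $j$. Let
\[\delta_j=\neg\nu_j\wedge\bigwedge_{l\neq j}\nu_l,\qquad\gamma_j=\bigvee_{l\neq j}\delta_l,\]
so that $\gamma_j$ too is false exactly at $j$. Take the agenda of the $\gamma_j$ and their negations. Divide $N$ into three groups of sizes $(n-1)/2$, $(n-1)/2$, and $1$, and let group $j$ judge according to the point $j$. Any two groups form a majority, so $\gamma_1,\gamma_2,\gamma_3$ are accepted.

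If $\chi\otimes\chi\equiv\chi$, then $\ob\chi\otimes\ob\chi\leq\ob(\chi\otimes\chi)\equiv\ob\chi$, and the converse inequality is contraction. Starting from $\top\otimes\top\equiv\top$, we obtain $\nu_j'\otimes\nu_j'\equiv\nu_j'$ for each $j$. Now $\gamma_1'\otimes\gamma_2'\otimes\gamma_3'$ is equivalent to the disjunction of the products $\delta_{l_1}'\otimes\delta_{l_2}'\otimes\delta_{l_3}'$ with $l_j\neq j$. The three indices are not all equal, so some index $h$ occurs exactly once. The product is then below $\n\nu_h'\otimes\nu_h'\otimes\nu_h'\equiv\n\nu_h'\otimes\nu_h'\leq\ff$. Thus $\gamma_1',\gamma_2',\gamma_3'\vdash\ff$ already in $\RR(\Lambda)$.

Finally, $\top\equiv p\oplus\n p$ holds in $\KR(\Lambda)$. Replacing $\top$ by $p\vee\neg p$ gives a constant-free agenda on which the outcome is $\KR(\Lambda)$-inconsistent.
\end{proof}

The example shows that Theorem~\ref{thm:main} becomes false if we admit constants in the agenda, and also if we replace $\RR(\Lambda)$ by $\KR(\Lambda)$.

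\section{Conclusion}

Under the additive translation, a group that decides by majority need not confine its reasoning to the additive fragment. For attitude logics and normal logics, and on constant-free agendas, it can reason as a single agent in the full logic $\RR(\Lambda)$. When the additives are made classical, the modalities create a new obstacle. For normal logics this obstacle is measured exactly by the number of types.

Three questions remain open here. We have not classified all the non-normal logics $\Lambda$ for which the majority rule is $\KR(\Lambda)$-consistent. We do not know whether Theorem~\ref{thm:test} holds for non-canonical logics with infinitely many types. Lastly, our results do not cover the multiplicative collective constraints that \cite{Por} uses for premise-based reasoning.

\appendix

\section{Models of $\RR(\Lambda)$}\label{app:R}

We prove Lemma~\ref{lem:R}. In both appendices, $W\neq\emptyset$ is the set of maximal $\Lambda$-consistent sets, and $|\alpha|=\{u\in W\mid\alpha\in u\}$. Thus $|\alpha|\subseteq|\beta|$ iff $\alpha\to\beta\in\Lambda$.

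\subsection{Attitude logics}\label{app:att}

Let $\Lambda$ be an attitude logic.

\smallskip\noindent\emph{The algebra.} Let $A$ be the lattice $\Pow(W)$ with a new least element $\bot$ and a new greatest element $\top$. Let $\n$ exchange $\bot$ and $\top$ and act as complement on sets. Put
\[a\cdot b=\begin{cases}\bot&\text{if $a=\bot$ or $b=\bot$,}\\ a\cup b&\text{if $a$ and $b$ are disjoint sets,}\\ \top&\text{otherwise.}\end{cases}\]
However it is bracketed, a product of elements other than $\bot$ is their union if they are pairwise disjoint sets, and is $\top$ otherwise. So $A$ is a commutative monoid with $e=\emptyset$, and $f=W$. Both sides of (\ref{eq:inv}) say that one of the two elements is $\bot$ or that they are disjoint sets. The lattice is distributive and $a\leq a\cdot a$. Hence $A$ is a De Morgan monoid. For a one-point $W$, it would be the known four-element chain $\mathbf{C}_4$, cf.\ \cite{MRW}.

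We work in the direct product $A\times\Pow(W)$, where the monoid operation of the second factor is intersection. In this product, $e=(\emptyset,W)$ and $f=(W,\emptyset)$.

\smallskip\noindent\emph{Two auxiliary operators.} We use the operators of the smallest canonical neighbourhood model and of its supplementation \cite{Che}. For $X\subseteq W$, let $\Box_0X=|\Box\alpha|$ if $X=|\alpha|$, and $\Box_0X=\emptyset$ if $X$ is not of this form. This is well defined by the rule of equivalents. Let $\Box_1X=\bigcup_{Z\subseteq X}\Box_0Z$. Since $\Lambda$ is an attitude logic,
\begin{equation}\label{eq:box}
\Box_s\emptyset=\emptyset,\qquad\Box_sX\cap\Box_sY\subseteq\Box_s(X\cap Y)\qquad(s=0,1).
\end{equation}
In particular, both operators send disjoint sets to disjoint sets. If $\Box p\to p\in\Lambda$, then $\Box_0X\subseteq\Box_1X\subseteq X$. If $\Box$ is monotone, then $\Box_1|\alpha|=|\Box\alpha|$. If $\Box p\to\Box\Box p\in\Lambda$, then $\Box_1X\subseteq\Box_1\Box_1X$. Indeed, $|\alpha|\subseteq X$ gives $|\Box\alpha|\subseteq\Box_1X$, and hence $|\Box\alpha|\subseteq|\Box\Box\alpha|\subseteq\Box_1\Box_1X$.

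Extend $\Box_1$ to $A$ by $\Box_1\bot=\bot$ and $\Box_1\top=\top$. The extension is order-preserving and satisfies
\begin{equation}\label{eq:one}
\Box_1a\wedge\Box_1b\leq\Box_1(a\wedge b),\qquad\Box_1a\cdot\Box_1b\leq\Box_1(a\cdot b),\qquad\Box_1a\cdot\Box_1\n a\leq W.
\end{equation}
The first inequality is trivial for comparable elements, and is (\ref{eq:box}) for the others. The second is trivial unless $a$ and $b$ are disjoint sets. In that case $\Box_1a$ and $\Box_1b$ are disjoint subsets of $\Box_1(a\cup b)$. The third follows from the second, since $a\cdot\n a\leq W$ and $\Box_1W\leq W$.

\smallskip\noindent\emph{The modalities.} We interpret each modality on $A\times\Pow(W)$ and check the principles of Table~\ref{tab} that apply to it.

\emph{Case 1: $\Box$ is monotone and $\neg\Box\top\notin\Lambda$.} Put $\Box(a,Y)=(\Box_1a,\Box_1Y)$. The required axioms follow from the properties just listed. If (nec) is present, then $\Box_1W=W$. Since $e\leq(a,Y)$ means that $a\neq\bot$ and $Y=W$, it implies $e\leq\Box(a,Y)$.

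\emph{Case 2: $\Box$ is monotone and $\neg\Box\top\in\Lambda$.} Now $|\Box\alpha|=\emptyset$ for all $\alpha$. Put $\Box(a,Y)=(\bot,\emptyset)$ if $a=\bot$, and $\Box(a,Y)=(\emptyset,\emptyset)$ otherwise. This operator preserves meets and products, is idempotent, and satisfies $\Box x\leq x$ and $\Box x\leq f$. All the axioms of Table~\ref{tab} and the condition for ($\n$nec) follow. The rule (nec) is absent because $\Lambda$ is consistent.

\emph{Case 3: $\Box$ is not monotone.} Here (Mon), (4), and (nec) are absent. Call $(a,Y)$ \emph{good} if $Y\leq a$ in $A$. Meets of good pairs are good. So are products, because $a\leq a\cdot b$ for $b\neq\bot$. Put $\Box(a,Y)=(h(a,Y),\Box_0Y)$, where $h(a,Y)=\bot$ if the pair is not good, and for good pairs
\[h(a,Y)=\begin{cases}
\Box_1a&\text{if $a$ is a set and $Y=\emptyset$,}\\
\Box_0a&\text{if $a$ is a set and $Y\neq\emptyset$,}\\
\emptyset&\text{if $a=\top$, $Y=W$, and $\neg\Box\top\in\Lambda$,}\\
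\top&\text{otherwise.}\end{cases}\]
In the second coordinate, the axioms follow from the properties of $\Box_0$. In the first coordinate, we always have $h(a,Y)\leq\Box_1a$. This gives (P), (D), and, when required, (T).

If $\neg\Box\top\in\Lambda$, then $\Box_0W=\emptyset$. A good pair $(a,W)$ has $a=W$ or $a=\top$, so
\begin{equation}\label{eq:top}
h(a,W)=\emptyset\quad\text{for every good pair }(a,W).
\end{equation}
Hence $\Box(a,W)\leq f$ for all $a$, which gives the condition for ($\n$nec).

It remains to check the combination axioms in the first coordinate, for pairs $(a,Y)$ and $(b,Z)$. If one of them is not good, the left-hand side is $\bot$. Assume that both are good.

For (C$\otimes$), we need $h(a,Y)\cdot h(b,Z)\leq h(a\cdot b,Y\cap Z)$. If $a\cdot b$ is a set, then $a$ and $b$ are disjoint, so $Y\cap Z=\emptyset$ by goodness. The right-hand side is $\Box_1(a\cdot b)$, and (\ref{eq:one}) applies. If $a\cdot b=\top$, the right-hand side is $\top$ unless $Y=Z=W$ and $\neg\Box\top\in\Lambda$. In that case both sides are $\emptyset$ by (\ref{eq:top}).

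For (C$\with$), we need $h(a,Y)\wedge h(b,Z)\leq h(a\wedge b,Y\cap Z)$. If $Y\cap Z=\emptyset$, the right-hand side is $\Box_1(a\wedge b)$, and (\ref{eq:one}) applies. Let $Y\cap Z\neq\emptyset$. If $a$ and $b$ are sets, the inequality is (\ref{eq:box}) for $\Box_0$. If $a$ is a set and $b=\top$, the right-hand side is $\Box_0a=h(a,Y)$; the symmetric case is the same. If $a=b=\top$, the right-hand side is $\top$ unless $Y=Z=W$, and then the two sides are equal.

\smallskip\noindent\emph{The valuation.} In all three cases, $\Box(|\alpha|,|\alpha|)=(|\Box\alpha|,|\Box\alpha|)$. In Case 3 with $|\alpha|=\emptyset$, this uses $\Box_1\emptyset=\Box_0\emptyset$. Put $v(p)=(|p|,|p|)$. By induction, $v(\alpha')=(|\alpha|,|\alpha|)$ for every constant-free $\alpha$. Hence the axioms $(\Lambda)$ are true under $v$, and Fact~\ref{fact:sound} applies. Under the hypotheses of Lemma~\ref{lem:R}, the sets $|\alpha_1|$ and $|\alpha_2|$ intersect. The first coordinate of $v(\alpha_1')\cdots v(\alpha_m')$ is therefore $\top$, and the product is not below $f$.

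\subsection{Normal logics}

Let $\Lambda$ be normal, and let $B$ be the Boolean algebra of the sets $|\alpha|$, with $\Box|\alpha|=|\Box\alpha|$. Add four new elements, ordered by
\[\bot<e<X<f<\top\qquad(X\in B).\]
Let $\n$ exchange $\bot$ with $\top$ and $e$ with $f$, and act as complement on $B$. Let $\bot$ be absorbing and $e$ neutral for the product. Put $X\cdot Y=f$ for disjoint $X,Y\in B$, and let all the remaining products be $\top$. Any three elements greater than $e$ have product $\top$, so the product is associative. Condition (\ref{eq:inv}) is clear if a factor is $\bot$ or $e$. Otherwise both its sides say that the factors are disjoint members of $B$. The lattice is distributive and $x\leq x\cdot x$, so we have a De Morgan monoid.

Extend each $\Box$ by letting it fix $\bot$, $e$, and $\top$. Put $\Box f=f$ if $\neg\Box\bot\in\Lambda$, and $\Box f=\top$ otherwise. The extension is order-preserving, which gives (Mon) and the condition for (nec). Incomparable elements lie in $B$, so (C$\with$) holds. Axiom (C$\otimes$) is trivial except for disjoint $X,Y\in B$. In that case either $\Box f=\top$, or $\Box X$ and $\Box Y$ are disjoint and both sides equal $f$. When (P), (D), or (T) is present, we have $\neg\Box\bot\in\Lambda$, so $\Box$ fixes the four new elements. The axiom then holds on them, and it holds on $B$ by the laws of $\Lambda$. Axiom (4) holds on the new elements in either case, and on $B$ when it is present. The rule ($\n$nec) is absent.

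Put $v(p)=|p|$. Then $v(\alpha')=|\alpha|$ for constant-free $\alpha$, so the axioms $(\Lambda)$ are true. For $m\geq3$ we have $v(\alpha_1')\cdots v(\alpha_m')=\top\nleq f$. By Fact~\ref{fact:sound}, this completes the proof of Lemma~\ref{lem:R}.\qed

\section{Models of $\KR(\Lambda)$}\label{app:KR}

We prove Lemma~\ref{lem:KR} by means of the usual complex algebras for $\KR$, cf.\ \cite{Mad}. Let $T\subseteq U$ be sets, and let $\circ$ assign a subset of $U$ to each pair of points of $U$. Extend $\circ$ to subsets by taking unions. Suppose that $\circ$ is commutative and associative, and that for all $u,w\in U$
\begin{equation}\label{eq:frame}
T\circ u=\{u\},\qquad u\in u\circ u,\qquad(u\circ w)\cap T\neq\emptyset\ \text{ iff }\ u=w.
\end{equation}
Then $\Pow(U)$, with $\circ$ as product, complement as $\n$, and $e=T$, is a De Morgan monoid. The three conditions give the unit law, contraction, and (\ref{eq:inv}), respectively. A set is below $f$ iff it is disjoint from $T$.

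\subsection{Normal logics}\label{app:norm}

Let $T$ be the set of types, and let $\pi:W\to T$ be the surjection that takes the closed formulas of a maximal consistent set. Write $W_\tau=\pi^{-1}(\tau)$, and let $U$ be the disjoint union of $W$ and $T$. The sets $W_\tau\cup\{\tau\}$ partition $U$ into \emph{blocks}. Points of different blocks have empty product. In the block of $\tau$, the point $\tau$ is neutral, and for $u,w\in W_\tau$ we put
\begin{equation}\label{eq:prod}
u\circ w=\begin{cases}W_\tau\cup\{\tau\}&\text{if }u=w,\\ W_\tau&\text{if }u\neq w.\end{cases}
\end{equation}
However it is bracketed, a product of three points of $W_\tau$ is the whole block. Hence $\circ$ is associative, and longer products of points of $W_\tau$ are also the whole block. Conditions (\ref{eq:frame}) are immediate.

For each modality, let $R$ be the canonical relation on $W$: $uRw$ iff $\Box\alpha\in u$ implies $\alpha\in w$ for all $\alpha$. Define $R$ on $T$ by the same clause, restricted to closed formulas. There are no arrows between $W$ and $T$. We claim that
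\begin{equation}\label{eq:morph}
\pi(R(u))=R(\pi(u))\qquad(u\in W).
\end{equation}
The inclusion from left to right is clear. Let $\tau\in R(\pi(u))$. If $\{\alpha\mid\Box\alpha\in u\}\cup\tau$ were inconsistent, normality would give $\Box\neg c\in u$ for some $c\in\tau$, and hence $\neg c\in\tau$. So this set extends to a point of $R(u)$ of type $\tau$, which proves the claim.

Put $\Box X=\{u\in U\mid R(u)\subseteq X\}$. Let $B=\Pow(W)$ if $\Lambda$ is canonical. Otherwise $T$ is finite, and we let $B$ consist of the sets $|\alpha|$. In both cases $B$ is a modal algebra that validates $\Lambda$. It contains $\pi^{-1}(S)$ for every $S\subseteq T$, since finitely many types can be separated by closed formulas. By (\ref{eq:morph}), $\pi^{-1}$ embeds the modal algebra $\Pow(T)$ into $B$, so $\Pow(T)$ validates $\Lambda$ as well. Consequently
\[D=\{X\subseteq U\mid X\cap W\in B\}\cong B\times\Pow(T)\]
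is a modal algebra that validates $\Lambda$. It contains $T$. It is closed under $\circ$, because $(X\circ Y)\cap W$ equals
\[\pi^{-1}\bigl(\pi(X\cap W)\cap\pi(Y\cap W)\bigr)\cup\bigl(X\cap\pi^{-1}(Y\cap T)\bigr)\cup\bigl(Y\cap\pi^{-1}(X\cap T)\bigr).\]
Since $R(T)\subseteq T$, the condition for (nec) holds.

For (C$\otimes$) it suffices to prove the following:
\begin{equation}\label{eq:lift}
\text{if $z\in x\circ y$ and $zRz_1$, then $z_1\in x_1\circ y_1$ for some $x_1\in R(x)$, $y_1\in R(y)$.}
\end{equation}
The points $x,y,z$ lie in one block. Let $z_1$ lie in the block of $\tau$. By (\ref{eq:morph}), both $x$ and $y$ have successors in that block. If $x\in T$, then $z=y$, and we take $x_1=\tau$ and $y_1=z_1$. The case $y\in T$ is symmetric. If $x,y,z\in W$, then $z_1\in W_\tau$, and any successors $x_1,y_1\in W_\tau$ will do. If $x,y\in W$ and $z\in T$, then $x=y$ and $z_1=\tau$, and we take $x_1=y_1\in R(x)\cap W_\tau$.

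Thus $D$ is a $\KR(\Lambda)$-algebra. Put $v(p)=|p|$. By the truth lemma for the canonical model, $v(\alpha')\cap W=|\alpha|$ for all $\alpha$. Under the hypothesis of Lemma~\ref{lem:KR}(1), every $|\alpha_j|$ meets $W_\tau$. Since $m\geq3$, the product of the $v(\alpha_j')$ contains $\tau$, and so is not below $f$.

\subsection{Actions}

Let $\Lambda=\ACL$. Take $U=W\cup\{o\}$ and $T=\{o\}$, with a single block: $o$ is neutral, and $\circ$ is given by (\ref{eq:prod}) with $W$ and $o$ in place of $W_\tau$ and $\tau$. Let $\biat_0$ be the operator $\Box_0$ of Appendix~\ref{app:att}. For $X\subseteq U$, put
\[gX=\begin{cases}X&\text{if }W\subseteq X,\\ \biat_0(X\cap W)\cup(X\cap\{o\})&\text{otherwise.}\end{cases}\]
Then $gX\subseteq X$. Also $gX\cap gY\subseteq g(X\cap Y)$. This is clear at the point $o$. On $W$ it is trivial if $X$ or $Y$ contains $W$, and follows from (\ref{eq:box}) otherwise.

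Next, $gX\circ gY\subseteq g(X\circ Y)$. If both $X$ and $Y$ meet $W$, then $W\subseteq X\circ Y$, so the right-hand side is $X\circ Y$. Otherwise one of them is $\emptyset$ or the unit $\{o\}$. These two sets are fixed by $g$, so the two sides are equal.

On $\Pow(U)\times\Pow(W)$, with intersection as the product of the second factor, put
\[\biat(X,Z)=\begin{cases}(\emptyset,\emptyset)&\text{if }Z=W,\\ (gX,\biat_0Z)&\text{otherwise.}\end{cases}\]
The first clause gives $\neg\biat\top$ and the condition for ($\n$nec), and (T) is clear. The combination axioms are trivial if one argument has second coordinate $W$. Otherwise the second clause applies to both arguments, to their meet, and to their product. The axioms then follow from the properties of $g$ and $\biat_0$. So we have a $\KR(\ACL)$-algebra.

Put $v(p)=(|p|,|p|)$. By induction, $v(\alpha')=(X,|\alpha|)$ for some $X$ with $X\cap W=|\alpha|$. For the first clause we use that $|\alpha|=W$ implies $|\biat\alpha|=\emptyset$. If $m\geq3$ and every $\alpha_j$ is consistent, the first coordinate of $v(\alpha_1')\cdots v(\alpha_m')$ contains $o$. Hence the product is not below $f$.

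\subsection{Beliefs}

Let $\Lambda=\BCL$. Put $W_1=|\bel\top|$ and $W_0=W\setminus W_1$. Again let $U=W\cup\{o\}$ and $T=\{o\}$, with $o$ neutral. For $u,w\in W$, let $o\in u\circ w$ iff $u=w$, and let
\[(u\circ w)\cap W=\begin{cases}W_1&\text{if both points are in }W_1,\\ W_0&\text{if exactly one is in }W_1,\\ W&\text{if neither is in }W_1.\end{cases}\]
However it is bracketed, the product of three points of $W$ is $W_1\cup\{o\}$ if all three are in $W_1$, is $W_0$ if exactly two are, and is $U$ otherwise. So $\circ$ is associative, and (\ref{eq:frame}) holds.

By monotonicity, no formula $\bel\alpha$ belongs to a point of $W_0$. For $u\in W_1$, the set $\{\alpha\mid\bel\alpha\in u\}$ is consistent and closed under $\Lambda$-consequence. Let $R(u)$ be the set of its maximal consistent extensions. Then $R(u)\neq\emptyset$, and $\bel\alpha\in u$ iff $R(u)\subseteq|\alpha|$. The axiom $\bel p\to\bel\bel p$ implies that $R(u)\subseteq W_1$ and that $R$ is transitive. Put $R(o)=\{o\}$ and
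\[\bel X=\{u\in W_1\cup\{o\}\mid R(u)\subseteq X\}.\]
This operator preserves binary intersections and satisfies $\bel\emptyset=\emptyset$ and $\bel X\subseteq\bel\bel X$. Hence it validates $\BCL$.

On $W_1\cup\{o\}$, the product is that of a single block as in (\ref{eq:prod}), and every point of $W_1$ has a successor in $W_1$. The proof of (\ref{eq:lift}) therefore applies within this set, and it gives (C$\otimes$). Neither (nec) nor ($\n$nec) is present, because the identity and the constantly empty operator both validate $\BCL$. So $\Pow(U)$ is a $\KR(\BCL)$-algebra. The valuation $v(p)=|p|$ satisfies $v(\alpha')\cap W=|\alpha|$ for all $\alpha$.

Let $\alpha_1,\dots,\alpha_m$ be pairwise consistent, with $m\geq3$. If some $|\alpha_j|$ is disjoint from $W_1$, it is contained in $W_0$, and then every $|\alpha_l|$ meets $W_0$. Hence we can choose points $u_j\in|\alpha_j|$ that all lie in the same set $W_s$, with $s\in\{0,1\}$. The product of three or more points of $W_s$ contains $W_s\cup\{o\}$. So $v(\alpha_1')\cdots v(\alpha_m')$ is not below $f$. By Fact~\ref{fact:sound}, this completes the proof of Lemma~\ref{lem:KR}.\qed

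\end{document}
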